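# An elementary proof of consistency and asymptotic unbiasedness for the Capéraà–Fougères–Genest estimator with known marginals

Claude

*Autonomous unpublished manuscript*

## Summary

Given a random sample from a bivariate extreme value distribution with known marginals, and any bounded weight function, the Capéraà–Fougères–Genest estimator of the dependence function is uniformly, strongly consistent and asymptotically unbiased. This paper gives a short, self-contained proof of that theorem. The estimator is built from a geometric mean that splits into two monotone functions, so consistency follows from the strong law for real random variables. The inequality between arithmetic and geometric means shows that the bias is of order $1/n$ at most, uniformly in the argument and in the dependence function. Under the same assumptions, the Gaussian limit of the associated process is also recovered without empirical process theory.

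*Some key words:* Asymptotic bias; Copula; Dependence function; Extreme value distribution; Geometric mean; Uniform consistency.

## 1. Introduction

The risk that two rivers flood in the same year depends on how their annual maxima are related, and not only on the law of each. Following Pickands (1981), a pair $(X,Y)$ of such maxima, with continuous marginals $F$ and $G$, is commonly modelled by a copula of the form

$$
C(u,v)=\mathrm{pr}\{F(X)\le u,\ G(Y)\le v\}=\exp\left[\log(uv)\,A\left\{\frac{\log u}{\log (uv)}\right\}\right]\quad(0<u,v<1). \tag{1}
$$

The dependence function $A$ is convex on $[0,1]$ and satisfies $\max(t,1-t)\le A(t)\le1$. In particular it is continuous, it takes values in $[\frac12,1]$, and $A(0)=A(1)=1$. Throughout, $F$ and $G$ are known and the data form a random sample from this model.

Capéraà, Fougères & Genest (1997) introduced an estimator $A_n$ of $A$ that involves a weight function $p$. Their main result, Proposition 4·1 of that paper, asserts that $A_n$ is uniformly, strongly consistent and asymptotically unbiased whenever $p$ is bounded. Its proof rests on a weighted Glivenko–Cantelli theorem and a stochastic ordering argument. Zhang, Wells & Peng (2008) extended the estimator to higher dimensions. Segers (2007) rewrote it in terms of the exponential variables that underlie Pickands' estimator. Gudendorf & Segers (2011), whose work is the closest to the present one, used this representation to simplify the theory in any dimension. They obtained uniform consistency and weak convergence from Donsker's theorem for Vapnik–Červonenkis classes, but their theorems do not address the expectation of $A_n$.

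This paper proves the theorem of Capéraà et al. (1997) under its original hypotheses, using no limit theorem other than the strong law for real random variables. It starts from Segers' representation, which is rederived below. Two observations then suffice. The geometric mean in that representation is the sum of a nondecreasing and a nonincreasing function, which settles consistency. Moreover, $A_n(t)/A(t)$ is a product of three factors whose individual laws do not involve $A$, which settles the bias and bounds it by a multiple of $1/n$.

This problem should not be confused with the one in which the marginals are unknown and ranks are used. That case was studied by Genest & Segers (2009) and, for Archimax copulas, by Dietrich & Trutschnig (2026). It is not treated here.

The estimator and its representation are given in § 2. The main result, Proposition 3·1, is stated in § 3, along with the limiting distribution. The argument is compared with earlier ones in § 4, and § 5 indicates its scope. The proofs of the results in § 3 are in the appendices.

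## 2. Motivation

For a sample $(X_1,Y_1),\ldots,(X_n,Y_n)$, put $S_i=-\log F(X_i)$ and $T_i=-\log G(Y_i)$. These are unit exponential variables, which may be taken to be positive and finite. Let $H$ be the distribution function of $Z_i=S_i/(S_i+T_i)$, and let $H_n$ be its empirical counterpart. Capéraà et al. (1997) define

$$
\log A_n^0(t)=\int_0^t\frac{H_n(z)-z}{z(1-z)}\,dz,\qquad \log A_n^1(t)=-\int_t^1\frac{H_n(z)-z}{z(1-z)}\,dz,
$$

and their estimator is given by

$$
\log A_n(t)=p(t)\log A_n^0(t)+\{1-p(t)\}\log A_n^1(t)\quad(0\le t\le1). \tag{2}
$$

To remove the integrals, write $\Gamma$ for the gamma function and $\gamma=-\Gamma'(1)$ for Euler's constant, and set

$$
\xi_i(t)=\min\left(\frac{S_i}{t},\frac{T_i}{1-t}\right),\qquad M_n(t)=e^{\gamma}\left\{\prod_{i=1}^n\xi_i(t)\right\}^{1/n},
$$

with $\xi_i(0)=T_i$ and $\xi_i(1)=S_i$. Part (i) below is due to Segers (2007), and the exponential law behind part (ii) goes back to Pickands (1981).

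**Proposition 2·1.** *Under model* (1), *the following statements hold.*

(i) *For all $t\in[0,1]$, one has $A_n(t)=M_n(0)^{p(t)}M_n(1)^{1-p(t)}/M_n(t)$.*

(ii) *For fixed $t\in[0,1]$, the variable $R_n(t)=A(t)M_n(t)$ tends to $1$ almost surely, and*

$$
E\{\log R_n(t)\}=0,\qquad E\{R_n(t)^r\}=g_n(r)\equiv e^{\gamma r}\,\Gamma(1+r/n)^n\quad(r>-n).
$$

(iii) *On $[0,1]$, the function $tM_n(t)$ is nondecreasing and the function $(1-t)M_n(t)$ is nonincreasing.*

To see (i), note that $\xi_i(z)$ equals $T_i/(1-z)$ for $z\le Z_i$ and $S_i/z$ for $z\ge Z_i$. Hence $\log\xi_i$ is continuous on $[0,1]$ and, for $z\ne Z_i$,

$$
-\frac{d}{dz}\log\xi_i(z)=\frac{1(Z_i\le z)-z}{z(1-z)}.
$$

Averaging over $i$ and integrating gives $A_n^0(t)=M_n(0)/M_n(t)$ and $A_n^1(t)=M_n(1)/M_n(t)$, whence (i).

Next, (1) implies that, for $x>0$,

$$
\mathrm{pr}\{\xi_i(t)>x\}=C(e^{-tx},e^{-(1-t)x})=e^{-xA(t)}.
$$

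Thus $R_n(t)$ is $e^\gamma$ times the geometric mean of $n$ independent unit exponential variables. Such a variable $\varepsilon$ has $E(\log\varepsilon)=-\gamma$ and $E(\varepsilon^x)=\Gamma(1+x)$ for $x>-1$. Part (ii) follows from these formulae and the strong law of large numbers.

Finally, $t\xi_i(t)=\min\{S_i,\,tT_i/(1-t)\}$ is nondecreasing and $(1-t)\xi_i(t)=\min\{(1-t)S_i/t,\,T_i\}$ is nonincreasing. Geometric means preserve monotonicity, which proves (iii).

## 3. Asymptotic properties of the estimator

The main result may now be stated. It requires no smoothness of $A$, and $p$ need not be continuous or take its values in $[0,1]$.

**Proposition 3·1.** *Let the data be a random sample from model* (1) *with known marginals, and let $p$ be bounded on $[0,1]$. Then, almost surely,*

$$
\sup_{t\in[0,1]}|A_n(t)-A(t)|\to0.
$$

*Furthermore, there exist constants $c$ and $n_0$, depending only on $\sup|p|$, such that*

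$$
0\le E\{A_n(t)\}-A(t)\le c/n\quad(0\le t\le1,\ n\ge n_0).
$$

*In particular, $A_n$ is uniformly, strongly consistent and asymptotically unbiased.*

The proof, in Appendix 1, consists of one short argument for each assertion. Some restriction on $n$ is unavoidable in the second. Under independence and with $p\equiv1$, for instance, the estimator based on one observation is $\max(1-t,\,tT_1/S_1)$, whose mean is infinite for $t>0$.

Since $A\ge\frac12$, it also follows that $\log A_n$ converges to $\log A$ uniformly, almost surely. This estimator of $\log A$ is unbiased for every $n$, by (A1·2) below. Its limiting distribution, also found by Capéraà et al. (1997), plays no part in Proposition 3·1. It is included because it too has a short proof, given in Appendix 2.

**Proposition 3·2.** *Under the assumptions of Proposition* 3·1, *the process $n^{1/2}(\log A_n-\log A)$ converges weakly, in the space of bounded functions on $[0,1]$ with the supremum norm, to a centred Gaussian process with covariance*

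$$
\Sigma(s,t)=\int_0^1\!\!\int_0^1k_s(u)\,k_t(v)\,\frac{H(u\wedge v)-H(u)H(v)}{uv(1-u)(1-v)}\,dv\,du, \tag{3}
$$

*where $k_t(u)=p(t)-1(u>t)$.*

The choices $p\equiv1$ and $p\equiv0$ give the covariances of the two preliminary estimators $\log A_n^0$ and $\log A_n^1$. Splitting both integrals in $\Sigma(t,t)$ at $t$ gives the variance formula (3) of Capéraà et al. (1997).

## 4. Comparisons with alternative proofs

Table 1 lists the tools used in the original proof, in the proof of Gudendorf & Segers (2011), and here. The theorems of Lai and of Mason and van Zwet are those presented by Shorack & Wellner (1986). The proofs of Segers (2007) and Zhang et al. (2008) were not examined, and their contributions are described as reported by Gudendorf & Segers (2011).

Table 1. *Main tools in three treatments of the estimator $A_n$*

| Property | Capéraà et al. (1997) | Gudendorf & Segers (2011) | This paper |
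|---|---|---|---|
| Uniform, strong consistency | Formula for $H$ in terms of $A'$; Lai's weighted Glivenko–Cantelli theorem | Vapnik–Červonenkis property; envelope bound; Donsker's theorem for such classes | Strong law for real variables; monotonicity |
| Asymptotic unbiasedness | Limit of $L_\alpha$ norms as $\alpha\to0$; stochastic ordering to obtain a finite moment | Not proved | Jensen's inequality; $3xyz\le x^3+y^3+z^3$ |
| Gaussian limit | Mason–van Zwet approximation by Brownian bridges | Donsker's theorem, as above | Central limit theorem; tightness by the Cauchy–Schwarz inequality |

Consistency could also be deduced from the strong law in Banach spaces (Mourier, 1953), after bounding $\sup_t|\log\xi_i(t)|$ by an integrable variable. Like the first two routes in the table, this delegates the uniformity in $t$ to a general theorem. In Appendix 1, uniformity comes from a single deterministic inequality. No envelope is needed, and the endpoints $0$ and $1$, where the integrals defining $A_n$ have singular weights, call for no separate treatment.

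The individual devices are classical. Passing from pointwise to uniform convergence of monotone functions is the argument of Pólya (1920). The monotonicity of $A(t)/t$ for the true dependence function is well known; see for example Dietrich & Trutschnig (2026, Lemma 1). The lower bound on the bias through Jensen's inequality appears in Capéraà et al. (1997), and the compactness argument in Appendix 2 is standard. The simplification lies in the splitting (A1·1) and in the bound (A1·3), which dispenses with the joint law of the three factors of $A_n$.

## 5. Discussion

The consistency argument needs only pointwise convergence and part (iii) of Proposition 2·1, so it applies somewhat more widely. First, it holds for any stationary ergodic sequence of pairs with law (1) and known marginals, upon replacing the strong law by the ergodic theorem. Secondly, arithmetic means also preserve monotonicity, and $E\{\xi_i(t)\}=1/A(t)$. The same lines therefore prove the uniform, strong consistency of Pickands' estimator $n/\sum_i\xi_i(t)$, whose asymptotic theory is due to Deheuvels (1991).

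By contrast, the proofs of the bias bound and of Proposition 3·2 use the independence of the observations. All results here are bivariate, whereas those of Gudendorf & Segers (2011) hold in any dimension.

## Appendix 1

### *Proof of Proposition* 3·1

For consistency, write

$$
M_n(t)=tM_n(t)+(1-t)M_n(t). \tag{A1·1}
$$

Let $f_n$ denote either summand, and let $f$ be the corresponding continuous function, $t/A(t)$ or $(1-t)/A(t)$. By Proposition 2·1(ii), there is an event of probability one on which $f_n\to f$ at every rational point of $[0,1]$. By Proposition 2·1(iii), the values of $f_n$ on $[j/m,(j+1)/m]$ lie between its values at the two ends. Hence, for every integer $m\ge1$,

$$
\sup_{t\in[0,1]}|f_n(t)-f(t)|\le\max_{0\le j\le m}|f_n(j/m)-f(j/m)|+\sup_{|s-t|\le1/m}|f(s)-f(t)|.
$$

Letting $n\to\infty$ and then $m\to\infty$ shows that $f_n\to f$ uniformly on that event. Adding the two summands gives $M_n\to1/A$ uniformly, and so $1/M_n\to A$ uniformly, because $1/A\ge1$. Since $M_n(0)$ and $M_n(1)$ tend to $1$ and $p$ is bounded, the numerator in Proposition 2·1(i) tends to $1$ uniformly. Thus $A_n\to A$ uniformly, almost surely.

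For the bias, fix $t$ and write $p$ for $p(t)$. As $A(0)=A(1)=1$, parts (i) and (ii) of Proposition 2·1 give

$$
\frac{A_n(t)}{A(t)}=R_n(0)^{p}\,R_n(1)^{1-p}\,R_n(t)^{-1},\qquad E\left\{\log\frac{A_n(t)}{A(t)}\right\}=0. \tag{A1·2}
$$

Apply Jensen's inequality to the second relation, and the inequality $xyz\le(x^3+y^3+z^3)/3$ for positive numbers to the first. For $n>3+3\sup|p|$, this yields

$$
1\le\frac{E\{A_n(t)\}}{A(t)}\le\frac{g_n(3p)+g_n(3-3p)+g_n(-3)}{3}. \tag{A1·3}
$$

By Taylor's formula, $\log\Gamma(1+x)=-\gamma x+O(x^2)$ as $x\to0$. Therefore $g_n(r)=1+O(1/n)$ uniformly for $|r|\le3+3\sup|p|$. Since $g_n$ depends on neither $t$ nor $A$, and $A(t)\le1$, the proof is complete. □

## Appendix 2

### *Proof of Proposition* 3·2

For $0<z<1$, put $w(z)=z(1-z)$, $\alpha_n(z)=n^{1/2}\{H_n(z)-H(z)\}$ and $x=\{z/(1-z)\}^{1/2}$. As $S_1$ and $T_1$ are unit exponential,

$$
H(z)=\mathrm{pr}(S_1/T_1\le x^2)\le\mathrm{pr}(S_1\le x)+\mathrm{pr}(T_1\ge1/x)\le2x,
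$$

and in the same way $1-H(z)\le2/x$. Consequently

$$
E\{\alpha_n(z)^2\}=H(z)\{1-H(z)\}\le2\min(x,1/x)\le4w(z)^{1/2}. \tag{A2·1}
$$

Because $w^{-3/4}$ is integrable, (A2·1) shows that

$$
D_n(t)=\int_0^t\frac{\alpha_n(z)}{w(z)}\,dz
$$

is almost surely a continuous function on $[0,1]$. It also justifies the use of Fubini's theorem for the first two moments of $D_n$. Thus $D_n$ has mean zero, and its covariance is given by (3) with $p\equiv1$.

The difference $n^{1/2}\log A_n^0(t)-D_n(t)$ is not random. It therefore equals its expectation, which is $n^{1/2}\log A(t)$ by (A1·2) with $p\equiv1$. Hence $D_n=n^{1/2}(\log A_n^0-\log A)$.

Now $D_n$ is $n^{-1/2}$ times a sum of $n$ independent copies of $D_1$, so its finite-dimensional distributions have Gaussian limits by the central limit theorem. For $s\le t$, the Cauchy–Schwarz inequality gives

$$
|D_n(t)-D_n(s)|^2\le J_n\int_s^tw(z)^{-3/4}\,dz,\qquad J_n=\int_0^1\alpha_n(z)^2\,w(z)^{-5/4}\,dz,
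$$

and (A2·1) gives $E(J_n)\le\kappa\equiv4\int_0^1w(z)^{-3/4}\,dz<\infty$. By the Arzelà–Ascoli theorem, the functions $f$ with $f(0)=0$ and $|f(t)-f(s)|^2\le\lambda\int_s^tw(z)^{-3/4}\,dz$ for all $s\le t$ form a compact subset of $C[0,1]$. By Markov's inequality, $D_n$ lies in this set with probability at least $1-\kappa/\lambda$, so $(D_n)$ is tight. A tight sequence in $C[0,1]$ whose finite-dimensional distributions converge is weakly convergent (Billingsley, 1968, §§ 6 and 8). Hence $D_n$ converges weakly to a centred Gaussian process with the same covariance.

Finally, $\log A_n^1(t)=\log A_n^0(t)-\log A_n^0(1)$ and $\log A(1)=0$, so that (2) becomes

$$
n^{1/2}\{\log A_n(t)-\log A(t)\}=D_n(t)-\{1-p(t)\}D_n(1)=\int_0^1k_t(z)\,\frac{\alpha_n(z)}{w(z)}\,dz.
$$

As $p$ is bounded, the middle expression is the image of $D_n$ under a continuous linear map from $C[0,1]$ to the bounded functions. The continuous mapping theorem gives a centred Gaussian limit, and the last expression identifies its covariance as (3). □
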